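# Cutoff and Tracy–Widom Universality for Linear Stochastic Recursions with Scalar Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable, controllable recursions $\Gamma_n=A\Gamma_{n-1}+\xi_n v$ on $\mathbf R^d$, whose i.i.d. scalar noise has finite variance and finite Fisher information. These include autoregressions of every order. We locate the total variation mixing time through one function of the eigenvalues of $A$, the maximal group delay $\tau_*$. For bounded Fisher information there is cutoff at $\tau_*$, from all starting points of polynomial size, whenever $\tau_*$ is much larger than $\log d$ times the relaxation time. The logarithm cannot be removed. Suppose next that the eigenvalues stay in a fixed smaller disc, that $\tau_*/d$ stays away from 1, and that the noise has a fixed density whose positivity set is an interval. Then the distance to stationarity, averaged over a stationary start, is asymptotically the same as for normal noise, uniformly in time. If also the normalised group delay has a limit whose maximum is nondegenerate and unique up to reflection, then the cutoff window has order $d^{1/3}$ and the profile is a functional of the Airy kernel. Under a further entropy condition on the noise, the mutual information between $\Gamma_0$ and $\Gamma_n$ converges to a multiple of the logarithm of the Tracy–Widom distribution function. Inside this window, couplings which begin by waiting for a positive fraction of the time, as one-shot coupling does, fail with probability tending to one.

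**Keywords.** Markov chain, total variation distance, cutoff, autoregression, one-shot coupling, Fisher information, Airy kernel, Tracy–Widom distribution.

## 1. Introduction.

Our subject is the Markov chain on $\mathbf R^d$ with updates

$$\Gamma_n=A\,\Gamma_{n-1}+\xi_n\,v.\tag{1}$$

Two assumptions are in force throughout.

**(A)** The real matrix $A$ has eigenvalues $a_1,\dots,a_d$ in the open unit disc, and $v,Av,\dots,A^{d-1}v$ span $\mathbf R^d$.

**(N)** The $\xi_n$ are i.i.d. real variables with mean 0 and variance 1. Their density $p$ is absolutely continuous, with $J=\int (p')^2/p<\infty$.

Every stable autoregression $Y_n=\phi_1Y_{n-1}+\dots+\phi_dY_{n-d}+\xi_n$ satisfies (A), with $\Gamma_n=(Y_n,\dots,Y_{n-d+1})$. Let $P$ be the transition kernel, $\nu$ the stationary law and $\Sigma$ its covariance matrix, and put $|x|_\Sigma=|\Sigma^{-1/2}x|$. Writing $\|\cdot\|$ for total variation distance, we study

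$$\Delta(x,n)=\|P^n(x,\cdot)-\nu\|,\qquad \beta(n)=\int\Delta(x,n)\,\nu(dx).$$

For $d=1$, Roberts and Rosenthal (2002) bounded such distances by *one-shot coupling*. Two copies share their noise until the last step, which is used to close the remaining gap. The method also allows random multipliers, which we do not treat, and it was developed further by Sixta and Rosenthal (2022). When $d$ is large, however, one noise variable per step must serve $d$ coordinates. It is then unclear when the chain mixes, whether the answer depends on the law of the noise, and whether waiting is still a good strategy.

The answers are expressed through the *group delay* and the relaxation time,

$$\tau(\theta)=\sum_{j=1}^d\frac{1-|a_j|^2}{|e^{\mathrm i\theta}-a_j|^2},\qquad \tau_*=\max_\theta\tau(\theta),\qquad t_{\rm rel}=\frac1{1-\max_j|a_j|}.\tag{2}$$

We also put $w=\tau_*^{1/3}t_{\rm rel}^{2/3}$. The mean of $\tau$ is $d$, and $\max(d,t_{\rm rel})\le\tau_*\le 2d\,t_{\rm rel}$.

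Our first result (Theorem 6) gives two-sided bounds with absolute constants for every chain satisfying (A) and (N). It implies cutoff at $\tau_*$, from starting points of polynomial size, whenever $J$ is bounded and $t_{\rm rel}\log(2d)=o(\tau_*)$. In particular this holds whenever $t_{\rm rel}=o(d/\log d)$. The matrix $A$ may be far from normal, yet only its eigenvalues enter.

The finer results concern sequences of chains with $d\to\infty$, under one of the following conditions.

**(U)** The density $p$ is fixed and $\{p>0\}$ is an interval. There are constants $r<1$ and $\delta>0$ with $\max_j|a_j|\le r$ and $\tau_*\ge(1+\delta)d$.

**(T)** Condition (U) holds, and $\tau/d$ converges uniformly to a function $\tau_\infty$. The maximum of $\tau_\infty$ over $[0,\pi]$ is attained at a single point $\theta_\infty$, and $\tau_\infty''(\theta_\infty)<0$.

Under (U) we prove (Theorem 11) that

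$$\sup_n|\beta(n)-\beta^G(n)|\to0,$$

where the superscript $G$ refers to the same recursion with normal noise. This holds although the law of $\Gamma_n$ is in general far from normal.

Under (T) we identify the limit profile (Theorem 13). Its window has an explicit width $\kappa$ of order $d^{1/3}$. If moreover the relative entropy between $p$ and its shift by $t$ is $O(t^2)$, then the mutual information of the stationary chain satisfies

$$I(\Gamma_0;\Gamma_{\lfloor\tau_*+s\kappa\rfloor})\to-\frac m2\log F_2(s).$$

Here $F_2$ is the GUE Tracy–Widom distribution function, and $m$ is 1 or 2. Theorem 14 shows that waiting is fatal inside this window.

Cutoff for linear recursions has been proved in fixed dimension as the noise vanishes (Barrera and Liu, 2018; Barrera, Högele, Ilmonen and Viitasaari, 2025; see also Gerencsér and Ottolini, 2022). It is also known in high dimension for Ornstein–Uhlenbeck processes with noise in every coordinate (Boursier, Chafaï and Labbé, 2023). A Tracy–Widom cutoff profile was found by Bufetov and Nejjar (2022) for the asymmetric exclusion process, which is exactly solvable. We know of no earlier determination of the mixing time of (1) in growing dimension, and the profile found here does not rest on exact solvability of the noise.

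Several of our tools are known.

- Hankel matrices describe the canonical correlations of a time series (Jewell and Bloomfield, 1983). Szehr, Reeb and Wolf (2015) used Blaschke products to bound the convergence of Markov chains.
- Coupling along a least-energy control is used by Bou-Rabee, Cox and Schieven (2026) for kinetic Langevin dynamics.
- The kernel in Lemma 2 is that of Borodin and Okounkov (2000), and Lemma 12 is a standard kind of saddle-point calculation (Johansson, 2000; Okounkov, 2001; Borichev, Fouchet and Zarouf, 2024).
- The vector field in Lemma 8 comes from Artstein, Ball, Barthe and Naor (2004) and Bubeck and Ganguly (2018).

## 2. Two Illustrative Examples.

Place $d$ copies of the recursion $x\mapsto x/2+\text{input}$ in series, with the noise feeding only the first:

$$\Gamma^{(1)}_n=\tfrac12\Gamma^{(1)}_{n-1}+\xi_n,\qquad \Gamma^{(j)}_n=\tfrac12\Gamma^{(j)}_{n-1}+\Gamma^{(j-1)}_{n-1}\quad(2\le j\le d).$$

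All eigenvalues equal $\frac12$, so $t_{\rm rel}=2$ and $\tau_*=\tau(0)=3d$. Theorem 13 will show that this chain mixes at time $3d$, in a window of width $(6d)^{1/3}$. The profile is the same for normal, logistic and Laplace noise, although the first coordinate never becomes normal in the last two cases. More generally, the spectral conditions in (T) hold whenever the eigenvalues lie in $[0,r]$ and their empirical law has a limit other than the point mass at 0.

Now take normal noise and $Y_n=d^{-1/2}Y_{n-d}+\xi_n$. Here $\tau_*\sim d$ and $t_{\rm rel}\sim 2d/\log d$. Start from $x=(1,\dots,1)$, for which $|x|_\Sigma\le\sqrt d$, and let $n=\lfloor td\rfloor$ with $1<t<2$. The coordinates are independent. Of these, $2d-n$ have been updated once and the rest twice.

Each variance differs from its stationary value by a factor $1-O(1/d)$, which is negligible in total variation. The squared length of the mean tends to $2-t$. Hence

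$$\Delta(x,\lfloor td\rfloor)\to 2\Phi\bigl(\tfrac12\sqrt{2-t}\bigr)-1,$$

where $\Phi$ is the standard normal distribution function. There is no cutoff, although $\tau_*/t_{\rm rel}\to\infty$. So the logarithm in our cutoff condition cannot be replaced by anything of smaller order.

## 3. Least-energy coupling.

We first record the cost of shifting the noise. Part (a) is classical; compare Shepp (1965). Write $\rho=-p'/p$.

**Lemma 1.** *Let $\eta_0,\eta_1,\dots$ be i.i.d. with density $p$.*

*(a) If $\eta=(\eta_0,\dots,\eta_{n-1})$ and $u\in\mathbf R^n$, then $\|\mathcal L(\eta+u)-\mathcal L(\eta)\|\le\frac12\sqrt J\,|u|$.*

*(b) If $f$ is a unit vector in $\ell^2$, then $\sum_kf(k)\eta_k$ lies in any given interval of length $t$ with probability at most $\frac12\sqrt J\,t$.*

**Proof.** Integrating the derivative of the product density along $u$ bounds the distance in (a) by $\frac12\mathbf E|\sum_k u_k\rho(\eta_k)|$. The variables $\rho(\eta_k)$ are independent, with mean 0 and variance $J$, so (a) follows.

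If $f$ has finite support, apply (a) with $u=tf$. The distribution functions of the sum and of its shift by $t$ then differ by at most $\frac12\sqrt J\,t$, which is (b). The general case follows by passing to the limit. ∎

Define the Blaschke product

$$B(z)=\prod_{j=1}^d\frac{z-a_j}{1-\bar a_jz}=\sum_{k\ge0}b_kz^k.\tag{3}$$

Its coefficients are real, and we set $b_k=0$ for $k<0$. On the unit circle, $|B|=1$ and $zB'(z)=\tau(\theta)B(z)$, where $z=e^{\mathrm i\theta}$. Let $H_n$ be the symmetric matrix $(b_{n+k+l+1})_{k,l\ge0}$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and define $V:\ell^2\to\mathbf R^d$ by $Ve_k=\Sigma^{-1/2}A^kv$. Then $VV^*=I$, so $K=V^*V$ is an orthogonal projection of rank $d$. Let $R_n$ be the projection onto the coordinates $k\ge n$, and put

$$C_n=VR_nV^*=\Sigma^{-1/2}A^n\,\Sigma\,(A^n)^T\Sigma^{-1/2}.$$

**Lemma 2.** *The nonzero eigenvalues of $C_n$ are those of $H_n^2$, and*

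$$K_{kl}=\sum_{i\ge1}b_{k+i}b_{l+i}.\tag{4}$$

**Proof.** The range of $K$ consists of the sequences $(\langle y,A^kv\rangle)_{k\ge0}$ with $y\in\mathbf R^d$. Their generating functions have the form $q/\phi$, where $\phi(z)=\prod_j(1-a_jz)$ and $q$ is a polynomial of degree less than $d$.

On the circle $B=z^d\bar\phi/\phi$, so $\bar Bq/\phi=z^{-d}q/\bar\phi$ contains only negative powers of $z$. The range of $K$ is therefore orthogonal to the orthonormal functions $z^iB$, $i\ge0$. These span a subspace of codimension $d$ in the Hardy space. Hence $K_{kl}=\delta_{kl}-\sum_{i\ge0}b_{k-i}b_{l-i}$. Since $|B|=1$ gives $\sum_{i\in\mathbf Z}b_{k+i}b_{l+i}=\delta_{kl}$, we obtain (4).

Thus $(H_n^2)_{kl}=K_{n+k,n+l}$. Finally, $R_nKR_n=(VR_n)^*(VR_n)$ has the same nonzero eigenvalues as $C_n=(VR_n)(VR_n)^*$. ∎

Fix $n$. Let $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $C_n$, with orthonormal eigenvectors $y_j$, and put $f_j=V^*y_j$. The $f_j$ are an orthonormal basis of the range of $K$. The vectors $R_nf_j$ are orthogonal with squared norms $\lambda_j$, and the vectors $(I-R_n)f_j$ are orthogonal with squared norms $1-\lambda_j$.

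Number the noise backwards, $\eta_k=\xi_{n-k}$. Then

$$\langle y_j,\Sigma^{-1/2}\Gamma_n\rangle=\sum_{k<n}f_j(k)\eta_k+\langle y_j,\Sigma^{-1/2}A^n\Gamma_0\rangle.\tag{5}$$

When $\Gamma_0\sim\nu$, we extend the noise into the past and write the last term as $\sum_{k\ge n}f_j(k)\eta_k$.

Suppose now that $\lambda_1<1$, and set

$$\mu_j^2=\frac{\lambda_j}{1-\lambda_j},\qquad \alpha_j=\frac{(I-R_n)f_j}{\sqrt{1-\lambda_j}}.$$

The $\alpha_j$ are orthonormal in $\mathbf R^n$. Let $\Pi$ be the projection onto their span, let $\eta=(\eta_0,\dots,\eta_{n-1})$, and let $Q_u$ be the law of $\Pi\eta+u$.

By (5), one fixed linear bijection carries $P^n(x,\cdot)$ to $Q_{u(x)}$, where

$$u(x)=\sum_j(1-\lambda_j)^{-1/2}\langle y_j,\Sigma^{-1/2}A^nx\rangle\,\alpha_j,\qquad |u(x)|\le\mu_1|x|_\Sigma.$$

Adding $u(x)$ to the noise has the same effect at time $n$ as moving the start from 0 to $x$. It is the shortest vector with this property. For a stationary start, $u(\Gamma_0)$ equals

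$$U=\sum_jW_j\alpha_j,\qquad W_j=(1-\lambda_j)^{-1/2}\sum_{k\ge n}f_j(k)\eta_k.\tag{6}$$

The $W_j$ are uncorrelated, have variances $\mu_j^2$, and are independent of $\eta$. With $\bar Q=\mathbf E\,Q_U$, we have

$$\Delta(x,n)=\|Q_{u(x)}-\bar Q\|,\qquad\beta(n)=\mathbf E\|Q_U-\bar Q\|.\tag{7}$$

**Lemma 3.** *For all $x$ and $n$, $\Delta(x,n)\ge1-2\bigl(J(1-\lambda_1)\bigr)^{1/3}$. If $\lambda_1<1$, then also $\Delta(x,n)\le\frac12\sqrt J\,\mu_1(|x|_\Sigma+\sqrt d)$.*

**Proof.** Given $\Gamma_0=x$, the variable (5) with $j=1$ has variance $1-\lambda_1$. It therefore lies in a certain interval of length $2t$ with probability at least $1-(1-\lambda_1)/t^2$. In stationarity this event has probability at most $\sqrt J\,t$, by Lemma 1(b). Take $t^3=(1-\lambda_1)/\sqrt J$, or let $t\downarrow0$ if $\lambda_1=1$.

For the upper bound, (7) and Lemma 1(a) give $\Delta(x,n)\le\frac12\sqrt J\,\mathbf E|u(x)-U|$, and $\mathbf E|U|\le\mu_1\sqrt d$. ∎

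## 4. The cutoff time.

By Lemma 3, it remains to find when $\lambda_1$ falls from 1 to 0. In this section $C$ denotes an absolute constant, which may change from line to line. Note that $w\ge t_{\rm rel}\ge1$.

**Lemma 4.** *We have $|\tau''|\le Cw^3$, and*

$$\log|B(e^{\sigma+\mathrm i\theta})|\le\sigma\tau(\theta)+Cw^3\sigma^3,\qquad0\le\sigma\le\frac1{8t_{\rm rel}}.\tag{8}$$

**Proof.** The logarithmic derivative of $\zeta\mapsto B(e^\zeta)$ is

$$h(\zeta)=\sum_j\frac{1-|a_j|^2}{(1-a_je^{-\zeta})(1-\bar a_je^{\zeta})},\qquad\text{and}\quad h(\mathrm i\theta)=\tau(\theta).$$

At $\zeta=\mathrm i\theta$, each factor in a denominator has modulus at least $1/t_{\rm rel}$. Moving $\zeta$ by at most $1/(4t_{\rm rel})$ changes that factor by at most $0.29/t_{\rm rel}$. Hence $|h|\le2\tau_*$ on the strip $|\mathrm{Re}\,\zeta|\le1/(4t_{\rm rel})$.

Cauchy's estimate gives $|h''|\le C\tau_*t_{\rm rel}^2=Cw^3$ on the strip of half that width. This bounds $\tau''$. Since $h'(\mathrm i\theta)=-\mathrm i\tau'(\theta)$ is purely imaginary, it also gives $\mathrm{Re}\,h(\sigma+\mathrm i\theta)\le\tau(\theta)+Cw^3\sigma^2$. Integrate in $\sigma$. ∎

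**Lemma 5.** *(a) If $n<\tau_*$, then $1-\lambda_1\le Cw^2/(\tau_*-n)^2$.*

*(b) If $L\ge1$ and $n\ge\tau_*+C(wL^{2/3}+t_{\rm rel}L)$, then $\sqrt{\lambda_1}\le e^{-L}$.*

**Proof.** (a) Choose $\theta_*$ with $\tau(\theta_*)=\tau_*$. Let $N=\lceil w\rceil+1$ and

$$g(\theta)=\sum_{k=1}^{N-1}\sin^2(\pi k/N)\,e^{-\mathrm ik(\theta-\theta_*)}.$$

With normalised measure on the circle, $\|g\|_2^2\ge N/C$ and $\|g'\|_2\le N\|g\|_2$.

Multiplying $g$ by $|1-e^{\mathrm i(\theta-\theta_*)}|^2$ replaces the weights $\sin^2(\pi k/N)$, extended by zero, by minus their second differences. These are at most $C/N^2$ in size, and at most $N+1$ of them are nonzero. By Lemma 4, $\tau_*-\tau(\theta)\le Cw^3|1-e^{\mathrm i(\theta-\theta_*)}|^2$. It follows that $\|(\tau_*-\tau)g\|_2\le Cw\|g\|_2$.

Let $c_k$ be the Fourier coefficients of $Bg$. Since $-\mathrm i(Bg)'=B(\tau g-\mathrm ig')$, Parseval's identity gives

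$$\sum_k(k-\tau_*)^2|c_k|^2=\|(\tau-\tau_*)g-\mathrm ig'\|_2^2\le Cw^2\|g\|_2^2.$$

The vector $(c_{n+k})_{k\ge0}$ is $H_n$ applied to $(\hat g(-l-1))_{l\ge0}$. Therefore

$$\lambda_1\|g\|_2^2\ge\|g\|_2^2-\sum_{k<n}|c_k|^2\ge\Bigl(1-\frac{Cw^2}{(\tau_*-n)^2}\Bigr)\|g\|_2^2.$$

(b) Write $H_n=e^{-\sigma(n+1)}EH'E$, where $E$ is diagonal with entries $e^{-\sigma k}$ and $H'_{kl}=b_{n+k+l+1}e^{\sigma(n+k+l+1)}$. Up to the order of its columns, $H'$ is a block of the matrix of multiplication by $B(e^{\sigma+\mathrm i\theta})$. So (8) gives

$$\sqrt{\lambda_1}\le\exp\bigl(-\sigma(n-\tau_*)+Cw^3\sigma^3\bigr).$$

Take $\sigma=\min\bigl(L^{1/3}/w,\ 1/(8t_{\rm rel})\bigr)$. ∎

In case (b) we have $\mu_1\le2\sqrt{\lambda_1}$. Lemmas 3 and 5 now give our first main result.

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for every chain satisfying (A) and (N), and every $x\in\mathbf R^d$.*

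*(a) If $n<\tau_*$, then*
$$\Delta(x,n)\ge1-C\Bigl(\frac{Jw^2}{(\tau_*-n)^2}\Bigr)^{1/3}.$$

*(b) If $L\ge1$ and $n\ge\tau_*+C(wL^{2/3}+t_{\rm rel}L)$, then*
$$\Delta(x,n)\le\sqrt J\,(|x|_\Sigma+\sqrt d)\,e^{-L}.$$

**Corollary 7.** *Consider a sequence of such chains with $J$ bounded and $t_{\rm rel}\log(2d)=o(\tau_*)$. For any fixed $0<\epsilon<1$ and $c>0$,*

$$\inf_x\Delta(x,\lfloor(1-\epsilon)\tau_*\rfloor)\to1,\qquad\sup_{|x|_\Sigma\le d^c}\Delta(x,\lceil(1+\epsilon)\tau_*\rceil)\to0.$$

*The same limits hold for $\beta$.*

**Proof.** Since $\tau_*\le2d\,t_{\rm rel}$, we have $d\to\infty$. Take $L=(c+2)\log(2d)$. Then $t_{\rm rel}L$ and $wL^{2/3}=\tau_*^{1/3}(t_{\rm rel}L)^{2/3}$ are both $o(\tau_*)$, so Theorem 6 applies. For $\beta$, use $\int|x|_\Sigma\,\nu(dx)\le\sqrt d$. ∎

## 5. A conditional central limit theorem.

Lemma 1(a) loses a factor depending on $J$, because it treats the whole noise vector as observed. The chain reveals only $\Pi\eta$. We show next that certain components of $\Pi\eta$ are nearly normal even after conditioning on all the others.

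For an orthogonal projection $\Pi$ of $\mathbf R^n$ and $u\in\mathbf R^n$, put

$$\Lambda(u)=\sum_k\Pi_{kk}u_k^2.$$

Write $D(\cdot\,\|\,\cdot)$ for relative entropy and $\gamma_N$ for the standard normal law on $\mathbf R^N$.

**Lemma 8.** *Suppose that $\{p>0\}$ is an interval. For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $p$ and $\epsilon$, with the following property. Let $\Pi$ be any orthogonal projection of $\mathbf R^n$, and let $g_1,\dots,g_N$ be orthonormal vectors in its range. Let $Z'=(\langle g_i,\eta\rangle)_{i\le N}$, and let $Z''$ be the component of $\Pi\eta$ orthogonal to all the $g_i$. Then*

$$D\bigl(\mathcal L(Z',Z'')\,\big\|\,\gamma_N\otimes\mathcal L(Z'')\bigr)\le\sum_{i=1}^N\bigl(2\epsilon+C_\epsilon\Lambda(g_i)\bigr).$$

**Proof.** For a bounded $C^1$ function $\psi$ with bounded derivative, write $\psi^*=\rho\psi-\psi'=-(p\psi)'/p$. This function has mean zero under $p$.

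We claim that the functions $\psi^*$, with $\psi$ compactly supported in $\{p>0\}$, are dense in the mean-zero subspace of $L^2(p)$. Suppose that $f$ is orthogonal to all of them, so that $\int f\,(p\psi)'=0$. On compact subintervals of $\{p>0\}$, the density $p$ is bounded below and belongs to the Sobolev space $W^{1,2}$. Thus any smooth $\chi$ with compact support in $\{p>0\}$ is a $W^{1,2}$ limit of functions $p\psi$, supported in a fixed compact subinterval. Hence $\int f\chi'=0$ for all such $\chi$, and $f$ is constant. This proves the claim.

Choose such a $\psi$ with $\mathbf E(\psi^*(\xi)-\xi)^2\le\epsilon$. Since $\mathbf E\psi(\xi)=\mathbf E[\xi\psi^*(\xi)]$, a closer approximation followed by rescaling lets us also arrange $\mathbf E\psi(\xi)=1$. Put $\varphi=1-\psi$, which has mean zero.

For a unit vector $g$ in the range of $\Pi$, define a vector field by

$$X_j(\eta)=g(j)\psi(\eta_j)+\sum_k\Pi_{jk}\,g(k)\varphi(\eta_k).$$

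Then $\Pi X=g$. For a smooth test function $F$ on the range of $\Pi$, integration by parts therefore gives $\mathbf E[\partial_gF(\Pi\eta)]=\mathbf E[F(\Pi\eta)\,T]$, where

$$T=\sum_jg(j)\psi^*(\eta_j)+\sum_j\Pi_{jj}\,g(j)\varphi^*(\eta_j)+\sum_{j\ne k}\Pi_{jk}\,g(k)\rho(\eta_j)\varphi(\eta_k).$$

So the density $q$ of $\Pi\eta$ is weakly differentiable, with $-\partial_gq/q=\mathbf E[T\mid\Pi\eta]$.

The first sum in $T$ differs from $\langle g,\eta\rangle$ by at most $\epsilon$ in mean square. The second has mean square at most $\mathbf E[(\varphi^*)^2]\,\Lambda(g)$. In the third, two terms are uncorrelated unless they involve the same pair of indices. Its mean square is thus at most

$$2J\,\mathbf E[\varphi^2]\sum_{j,k}\Pi_{jk}^2\,g(k)^2=2J\,\mathbf E[\varphi^2]\,\Lambda(g).$$

Since $\langle g,\eta\rangle$ is a function of $\Pi\eta$, we conclude that

$$\mathbf E\bigl(\partial_g\log q(\Pi\eta)+\langle g,\eta\rangle\bigr)^2\le3\epsilon+C_\epsilon\Lambda(g).$$

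The logarithmic Sobolev inequality (Gross, 1975) states that $D(f\,\|\,\gamma_N)\le\frac12\int|\nabla\log f(z)+z|^2f(z)\,dz$ for densities $f$ on $\mathbf R^N$. Apply it to the conditional density of $Z'$ given $Z''$, average over $Z''$, and use the last bound with $g=g_1,\dots,g_N$. ∎

**Remark.** The proof of Bubeck and Ganguly (2018, Theorem 3) contains a directional Fisher information bound of this kind, under a Poincaré inequality. Their theorem is useful when all the $\Pi_{kk}$ are small. That fails for our chains, so we must show that the particular shifts $U$ avoid the coordinates where $\Pi_{kk}$ is large.

## 6. Universality.

We now assume (U), and constants may depend on $r$, $\delta$ and $p$. In particular $w$ has order $d^{1/3}$.

By the proof of Lemma 4, the functions $h/d$ are analytic and uniformly bounded on a fixed strip. Every subsequence therefore has a further subsequence along which $\tau/d$ converges uniformly, with its derivatives, to a real-analytic function $\tau_\infty$. This limit has mean 1 and maximum at least $1+\delta$. It is thus nonconstant, and has finitely many maximum points. We pass to such a subsequence whenever convenient.

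**Lemma 9.** *Assume (U) and $\tau/d\to\tau_\infty$, and let $n\ge\tau_*-o(d)$. Then*

*(a) $\displaystyle\lim_{\epsilon\downarrow0}\ \limsup_{d\to\infty}\ \sup_{k\ge n-\epsilon d}K_{kk}=0$;*

*(b) for each $\epsilon>0$, $\displaystyle\sum_{k<n-\epsilon d}\ \sum_{l\ge n}K_{kl}^2\to0$.*

**Proof.** (a) By (4), $K_{kk}=\sum_{j>k}b_j^2\le e^{-2\sigma k}\sum_jb_j^2e^{2\sigma j}$. Take $\sigma=1/(\epsilon d)$, and use Parseval's identity and (8). The upper limit in (a) is then at most

$$\frac{e^2}{2\pi}\int_0^{2\pi}\exp\Bigl(-\frac{2(\max\tau_\infty-\tau_\infty(\theta))}{\epsilon}\Bigr)d\theta.$$

This tends to 0 with $\epsilon$, by dominated convergence.

(b) The Fourier coefficients of $\tau$ are $\hat\tau_j=\operatorname{tr}A^{|j|}$. They are real, even in $j$, and bounded by $d\,r^{|j|}$. The identity $zB'=\tau B$ says that $kb_k=\sum_j\hat\tau_{k-j}b_j$. Writing $k-l=(k+i)-(l+i)$ in (4), we obtain

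$$(k-l)K_{kl}=\sum_{i\ge1}\sum_{j\in\mathbf Z}\hat\tau_{i-j}\,(b_{k+j}b_{l+i}-b_{k+i}b_{l+j}).\tag{9}$$

The terms with $j\ge1$ cancel by antisymmetry in $(i,j)$. What remains is a formula of Christoffel–Darboux type. Since $\sum_kb_k^2=1$, Minkowski's inequality gives

$$\Bigl(\sum_{k\ge0}\sum_{l\ge n}(k-l)^2K_{kl}^2\Bigr)^{1/2}\le2d\sum_{i\ge1}\sum_{j\le0}r^{i-j}\Bigl(\sum_{l\ge n+j}b_l^2\Bigr)^{1/2}.$$

For each fixed $j$, the innermost sum is at most 1 and tends to 0 by (a). So the right side is $o(d)$. In (b) we have $|k-l|\ge\epsilon d$, and the result follows. ∎

To transfer this to the vectors $f_j$, note that $V^*C_nV=KR_nK$. Comparing diagonal entries gives

$$\sum_j\lambda_jf_j(k)^2=\sum_{l\ge n}K_{kl}^2.\tag{10}$$

**Lemma 10.** *Assume (U), and let $n=n(d)$ be such that $\sum_j\mu_j^2$ stays bounded. Then $\beta(n)-\beta^G(n)\to0$ and $\Delta(0,n)-\Delta^G(0,n)\to0$.*

**Proof.** It suffices to find, inside any subsequence, a further subsequence along which the conclusion holds. So assume that $\tau/d\to\tau_\infty$, that $\mu_j\to\mu_j^\infty$ for each $j$, and that $\sum_j\mu_j^2\to M$. The eigenvalue $\lambda_1$ stays away from 1. Hence Lemma 5(a) gives $n\ge\tau_*-O(w)$, and Lemma 9 applies.

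*Step 1: the shifts avoid the well-observed coordinates.* We have $\Pi_{kk}=\sum_j\alpha_j(k)^2\le K_{kk}/(1-\lambda_1)$. By (6) and (10),

$$\mathbf E\Lambda(U)=\sum_j\mu_j^2\Lambda(\alpha_j)\le(1-\lambda_1)^{-3}\sum_kK_{kk}\sum_{l\ge n}K_{kl}^2\longrightarrow0.\tag{11}$$

To see the convergence, split the sum at $k=n-\epsilon d$. Below this point use $K_{kk}\le1$ and Lemma 9(b). Above it use Lemma 9(a), together with $\sum_k\sum_{l\ge n}K_{kl}^2=\sum_j\lambda_j\le\sum_j\mu_j^2$.

Lemma 9(a) also shows that each past noise variable has little influence on $U$:

$$\sup_{l\ge n}\sum_j\frac{f_j(l)^2}{1-\lambda_j}\le\frac{K_{nn}}{1-\lambda_1}\longrightarrow0.\tag{12}$$

*Step 2: finitely many shifts.* Let $G_u$ be the normal law on the range of $\Pi$ with mean $u$ and identity covariance. Let $U_1,U_2,\dots$ be independent copies of $U$. Let $U_0$ be either 0 or a further independent copy. We claim that for fixed real $c_0,\dots,c_k$ with sum zero,

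$$\mathbf E\,\Bigl|\ \Bigl\|\sum_ic_iQ_{U_i}\Bigr\|-\Bigl\|\sum_ic_iG_{U_i}\Bigr\|\ \Bigr|\longrightarrow0.\tag{13}$$

Fix $t>0$, and condition on the $U_i$. Consider the matrix with columns $U_0,\dots,U_k$. Let $g_1,\dots,g_N$, with $N\le k+1$, be its left singular vectors whose singular values exceed $t$. Each $U_i$ is within $t$ of its projection onto their span. By Lemma 1(a), replacing the $U_i$ by these projections changes each norm in (13) by at most $\frac12\sqrt J\,t\sum|c_i|$. (Here we use $J\ge1$.)

By the Cauchy–Schwarz inequality, $\Lambda(g_j)\le t^{-2}\sum_i\Lambda(U_i)$, which tends to 0 in probability by (11). Lemma 8 and Pinsker's inequality now allow us to replace $\mathcal L(Z',Z'')$ by $\gamma_N\otimes\mathcal L(Z'')$, with an error tending to 0 in probability. The projected shifts move only $Z'$, so after this replacement the two norms are equal. Both norms are bounded, and $t$ is arbitrary. This proves (13).

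*Step 3: the Gram matrix.* The second norm in (13) is a bounded continuous function of the Gram matrix $(\langle U_i,U_{i'}\rangle)$. We show that this matrix has a limit law which does not depend on $p$.

Fix $N$. By (12) and Lindeberg's theorem, $(W_1,\dots,W_N)$ converges in law to independent centred normal variables with variances $(\mu_j^\infty)^2$. For independent copies $U_i$ and $U_{i'}$, the coordinates $j>N$ contribute to $\langle U_i,U_{i'}\rangle$ a centred variable with variance $\sum_{j>N}\mu_j^4=O(1/N)$.

Their contribution to $|U|^2$ is a nonnegative quadratic form in $(\eta_l)_{l\ge n}$. Its trace is $\sum_{j>N}\mu_j^2$, and its squared Hilbert–Schmidt norm is $\sum_{j>N}\mu_j^4$. Its off-diagonal part therefore has variance $O(1/N)$. Its diagonal coefficients are uniformly small by (12), so the weak law for weighted sums shows that its diagonal part minus its trace tends to 0 in probability.

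Letting $N\to\infty$, the Gram matrix of independent copies of $U$ converges in law to the matrix with entries

$$\sum_j(\mu_j^\infty)^2X_{ij}X_{i'j}+\delta_{ii'}\Bigl(M-\sum_j(\mu_j^\infty)^2\Bigr),$$

where the $X_{ij}$ are independent standard normal variables. Put $\bar Q_k=k^{-1}\sum_{i=1}^kQ_{U_i}$. Together with (13), we have shown that $\mathbf E\|Q_{U_0}-\bar Q_k\|$ has a limit which does not depend on $p$.

*Step 4: replacing $\bar Q_k$ by $\bar Q$.* Let $\bar Q_k'$ be an independent copy of $\bar Q_k$. Jensen's inequality gives $\mathbf E\|\bar Q_k-\bar Q\|\le\mathbf E\|\bar Q_k-\bar Q_k'\|$. By (13), we may estimate the latter with $G$ in place of $Q$.

Separate the terms with $|U_i|>t$, and use $\int(dG_u/dG_0)^2\,dG_0=e^{|u|^2}$ for the others. This gives

$$\mathbf E\Bigl\|\frac1k\sum_{i=1}^kG_{U_i}-\mathbf E\,G_U\Bigr\|\le\frac{\mathbf E|U|^2}{t^2}+\frac{e^{t^2/2}}{\sqrt k}.$$

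Hence $\lim_k\limsup_d\mathbf E\|\bar Q_k-\bar Q\|=0$. By Step 3, $\mathbf E\|Q_{U_0}-\bar Q\|$ therefore has a limit which does not depend on $p$. The normal density is one admissible choice of $p$. The two choices of $U_0$ now give the two assertions, by (7). ∎

**Theorem 11.** *Under (A), (N) and (U), $\ \sup_n|\beta(n)-\beta^G(n)|\to0$ as $d\to\infty$.*

**Proof.** Take any sequence of times $n(d)$. The $\lambda_j$ do not depend on $p$. After passing to a subsequence, one of three cases holds.

If $\sum_j\mu_j^2$ is bounded, apply Lemma 10. If $\lambda_1\to1$, then both distances tend to 1 by Lemma 3.

In the remaining case, $\mu_1$ is bounded and $S=\sum_j\mu_j^2\to\infty$. Lemma 1(b) gives $\mathbf P(|W_j|<t\mu_j)\le\sqrt J\,t$. Applying Markov's inequality to $\sum_j\mu_j^2\mathbf 1\{|W_j|<t\mu_j\}$ shows that $|U|^2\ge t^2S/2$ with probability at least $1-2\sqrt J\,t$. Thus $|U|\to\infty$ in probability.

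By Chebyshev's inequality, the half-space $\{y:\langle y,u\rangle>|u|^2/2\}$ has $Q_u$-measure at least $1-4/|u|^2$. Its $\bar Q$-measure is at most $4(1+\mu_1^2)/|u|^2$. So again both distances tend to 1. ∎

**Remark.** The nonnegative function $\tau_*-\tau$ has mean $\tau_*-d$, so $\tau_*-d\ge|\operatorname{tr}A^j|$ for all $j\ge1$. The condition $\tau_*\ge(1+\delta)d$ thus holds as soon as one normalised trace stays away from 0.

Some such condition is needed. If $\Gamma_n$ merely stores the last $d$ values of a fixed first-order autoregression, then $\tau_*=d+O(1)$. In that case $\beta(d)$ is the one-step distance for the scalar chain, which in general depends on $p$.

## 7. The Tracy–Widom profile.

Assume (T). Put $m=1$ if $\theta_\infty\in\{0,\pi\}$, and $m=2$ otherwise. The function $\tau$ is even, and $\tau/d\to\tau_\infty$ together with its derivatives. So for large $d$ it has a unique maximum point $\theta_*$ in $[0,\pi]$, which equals $\theta_\infty$ when $m=1$. Define

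$$\kappa=\bigl(-\tfrac12\tau''(\theta_*)\bigr)^{1/3},\qquad n=\lfloor\tau_*+s\kappa\rfloor,$$

where $s\in\mathbf R$ is fixed. Then $\kappa$ has order $d^{1/3}$.

Let $\mathsf A_s$ be the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}(s+x+y)$. We use the following facts from Tracy and Widom (1994). The operator $\mathsf A_s$ is self-adjoint and Hilbert–Schmidt, with norm less than 1. Its square is, after translation, the Airy kernel on $(s,\infty)$, and $F_2(s)=\det(I-\mathsf A_s^2)$.

Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be the eigenvalues of $\mathsf A_s^2$, each repeated $m$ times. Set $\lambda_j=0$ for $j>d$.

**Lemma 12.** *Under (T), $\ \sum_j|\lambda_j-\lambda_j(s)|\to0$.*

**Proof.** Let $\Theta$ be the set of the $m$ maximum points of $\tau$ on the circle. We first show that, uniformly in $k$ and with $t=(k-\tau_*)/\kappa$,

$$\kappa\,b_k=\sum_{\theta\in\Theta}B(e^{\mathrm i\theta})e^{-\mathrm ik\theta}\,\mathrm{Ai}(t)+o(1)\,e^{-t}.\tag{14}$$

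Write $b_k$ as a Cauchy integral over the circle of radius $e^{1/\kappa}$. Divide this circle into $m$ arcs, one around each $\theta\in\Theta$. We can do so in such a way that $\tau_*-\tau(\theta')\ge c\,d\,(\theta'-\theta)^2$ on the arc around $\theta$, for a constant $c>0$.

Substitute $\theta'=\theta+y/\kappa$ and $\zeta=(1+\mathrm iy)/\kappa$. The contribution of this arc to $\kappa b_k$ is

$$\frac{B(e^{\mathrm i\theta})e^{-\mathrm ik\theta}}{2\pi}\int\varphi_d(y)\,e^{-t(1+\mathrm iy)}\,dy,\qquad\varphi_d(y)=\frac{B(e^{\mathrm i\theta+\zeta})}{B(e^{\mathrm i\theta})}\,e^{-\tau_*\zeta},$$

where $\varphi_d$ is set to zero outside the arc.

We have $h(\mathrm i\theta)=\tau_*$, $h'(\mathrm i\theta)=0$ and $h''(\mathrm i\theta)=2\kappa^3$. Thus, for fixed $y$,

$$\log\varphi_d(y)=\tfrac13\kappa^3\zeta^3+O(d|\zeta|^4)\longrightarrow\tfrac13(1+\mathrm iy)^3.$$

By (8), $|\varphi_d(y)|\le Ce^{-c'y^2}$ for a constant $c'>0$. So $\varphi_d$ converges in $L^1$. Since

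$$\mathrm{Ai}(t)=\frac1{2\pi}\int\exp\bigl(\tfrac13(1+\mathrm iy)^3-t(1+\mathrm iy)\bigr)\,dy,$$

this proves (14).

Now embed $\ell^2$ isometrically in $L^2(0,\infty)$ as step functions of mesh $1/\kappa$. The kernel of $H_n$ becomes $\kappa\,b_{n+\lfloor\kappa x\rfloor+\lfloor\kappa y\rfloor+1}$. Let $M_\theta$ denote multiplication by $e^{-\mathrm i\theta\lfloor\kappa x\rfloor}$. By (14) and the decay of the Airy function, there are numbers $\omega_\theta$ of modulus 1 such that

$$H_n-\sum_{\theta\in\Theta}\omega_\theta\,M_\theta\mathsf A_sM_\theta\longrightarrow0$$

in Hilbert–Schmidt norm.

When $m=2$, the number $e^{2\mathrm i\theta_*}$ stays away from 1, so $M_{\pm2\theta_*}\to0$ in the weak operator topology. Approximating $\mathsf A_s$ by operators of finite rank then shows that $\mathsf A_sM_{\pm2\theta_*}\mathsf A_s\to0$ in trace norm.

For either value of $m$, it follows that $H_n^2=H_n^*H_n$ differs from $\sum_{\theta\in\Theta}M_\theta^*\mathsf A_s^2M_\theta$ by $o(1)$ in trace norm. Products of distinct summands also tend to 0 in trace norm. Hence

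$$\operatorname{tr}H_n^{2q}\to m\operatorname{tr}\mathsf A_s^{2q}\qquad\text{for every }q\ge1.$$

So the measures $\sum_j\lambda_j\delta_{\lambda_j}$ on $[0,1]$ converge weakly to $\sum_j\lambda_j(s)\delta_{\lambda_j(s)}$. This gives $\lambda_j\to\lambda_j(s)$ for each $j$. The sums converge too, and the lemma follows. ∎

Let $X=(X_j)$ and $X'=(X_j')$ be independent sequences of independent standard normal variables, and put

$$Y_j=\sqrt{\lambda_j(s)}\,X_j+\sqrt{1-\lambda_j(s)}\,X_j'.$$

**Theorem 13.** *Assume (A), (N) and (T), and let $n=\lfloor\tau_*+s\kappa\rfloor$. As $d\to\infty$:*

*(a) $\beta(n)\to\|\mathcal L(X,Y)-\mathcal L(X,X')\|$;*

*(b) $\Delta(0,n)\to\bigl\|\mathcal L\bigl((\sqrt{1-\lambda_j(s)}\,X_j')_j\bigr)-\mathcal L(X')\bigr\|$;*

*(c) if there is a constant $C_p$ with $D(p(\cdot-t)\,\|\,p)\le C_pt^2$ for all $t$, then the stationary chain satisfies*
$$I(\Gamma_0;\Gamma_n)\to-\frac m2\log F_2(s).$$

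**Proof.** By Lemma 12, the sequence $(\mu_j^2)$ converges in $\ell^1$ to $\mu_j(s)^2=\lambda_j(s)/(1-\lambda_j(s))$. By Lemma 10, it suffices to prove (a) and (b) for normal noise.

In that case (7) shows that the two distances are given by the stated expressions, with $\lambda_j$ in place of $\lambda_j(s)$. By Lemma 1(a), discarding the coordinates $j>N$ changes either distance by at most $(\sum_{j>N}\mu_j^2)^{1/2}$. The distances in the first $N$ coordinates are continuous in $\lambda_1,\dots,\lambda_N$. This proves (a) and (b).

For (c), note that $I(\Gamma_0;\Gamma_n)=I(U;\Pi\eta+U)$. Fix $N$ with $\lambda_N(s)>0$. By (11), $\Lambda(\alpha_j)\to0$ for $j\le N$. Apply Lemma 8 with $g_j=\alpha_j$, and call the relative entropy there $D_N$. Then $D_N\to0$. Split each shift $u$ into its first $N$ coordinates $u'$ and the remainder $u''$.

The pair $(Z',U')$ converges in law to a normal vector with independent coordinates. Mutual information decreases under projection and is lower semicontinuous under weak convergence. Therefore

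$$\liminf I(\Gamma_0;\Gamma_n)\ge\tfrac12\sum_{j\le N}\log(1+\mu_j(s)^2).$$

For the upper bound, let $\tilde\gamma$ be the centred normal law on $\mathbf R^N$ with independent coordinates of variances $1+\mu_j^2$. Mutual information is at most the average relative entropy with respect to any reference law. So

$$I(\Gamma_0;\Gamma_n)\le\mathbf E\,D\bigl(Q_U\,\|\,\tilde\gamma\otimes\mathcal L(Z'')\bigr).$$

Factoring the likelihood ratio gives

$$D\bigl(Q_u\,\|\,\tilde\gamma\otimes\mathcal L(Z'')\bigr)=D_N+D\bigl(\mathcal L(Z''+u'')\,\|\,\mathcal L(Z'')\bigr)+\mathbf E\log\frac{d\gamma_N(\cdot-u')}{d\tilde\gamma}(Z'+u').$$

The middle term is at most $D(\mathcal L(\eta+u'')\,\|\,\mathcal L(\eta))\le C_p|u''|^2$. The last term is the expectation of a quadratic polynomial, and its average over $u=U$ is $\frac12\sum_{j\le N}\log(1+\mu_j^2)$. Thus

$$\limsup I(\Gamma_0;\Gamma_n)\le\tfrac12\sum_{j\le N}\log(1+\mu_j(s)^2)+C_p\sum_{j>N}\mu_j(s)^2.$$

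Let $N$ increase. Both bounds tend to $-\frac12\sum_j\log(1-\lambda_j(s))=-\frac m2\log F_2(s)$. ∎

The extra condition in (c) holds if $(\log p)''$ is bounded, and also for Laplace noise.

The limit in (a) is positive because $\lambda_1(s)>0$. It is less than 1 because the relative entropy of the two laws is finite, namely $-\frac m2\log F_2(s)$. It tends to 0 as $s\to\infty$ by Pinsker's inequality, and to 1 as $s\to-\infty$ by Theorem 6(a). So the window has exact order $d^{1/3}$, and the exponent of $\tau_*$ in $w$ cannot be improved.

**Remark.** For normal noise and eigenvalues in $[0,1)$, there is an exact identity behind (c). In this case

$$e^{-2I(\Gamma_0;\Gamma_n)}=\prod_j(1-\lambda_j)=\frac{\det\sum_{k<n}A^kv\,(A^kv)^T}{\det\Sigma}.$$

For distinct eigenvalues, diagonalise $A$ and apply the Cauchy–Binet formula. The ratio becomes the probability that a partition, drawn with weight equal to its squared Schur function at $(a_1,\dots,a_d)$, has largest part at most $n-d$. Repeated eigenvalues follow by continuity.

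By the Robinson–Schensted–Knuth correspondence (Johansson, 2000), this is the probability that the last-passage time is at most $n-d$ in a $d\times d$ array of independent geometric weights with ratios $a_ia_j$. This special case of (c) therefore restates known edge asymptotics. Sections 5 and 6 are what remove the normality.

## 8. The cost of waiting.

Start two copies of the chain independently from $\nu$. A maximal coupling, conditional on the starting points, makes them agree at time $n$ with probability at least $1-2\beta(n)$. Under (T), this is close to 1 at $n=\lfloor\tau_*+s\kappa\rfloor$ when $s$ and $d$ are large.

The direct analogue of one-shot coupling shares the noise until time $n-d$ and then uses the last $d$ variables. It cannot achieve this, and neither can any strategy that waits for a positive fraction of the run.

**Theorem 14.** *Assume (A), (N) and (T). Fix $s\in\mathbf R$ and $0<\epsilon\le1$, and let $n=\lfloor\tau_*+s\kappa\rfloor$. Let $\Gamma_0$ and $\Gamma_0'$ be independent with law $\nu$. Drive the two copies by noise sequences $\{\xi_k\}$ and $\{\xi_k'\}$, each i.i.d. with density $p$, coupled in any way such that $\xi_k=\xi_k'$ for $k\le\epsilon d$. Then $\mathbf P(\Gamma_n=\Gamma_n')\to0$.*

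**Proof.** Put $t=\lfloor\epsilon d\rfloor$. By (5) with $j=1$, the event $\Gamma_n=\Gamma_n'$ implies

$$\langle y_1,\Sigma^{-1/2}A^n(\Gamma_0-\Gamma_0')\rangle=\sum_{k<n-t}f_1(k)(\eta_k'-\eta_k).$$

By Lemma 1(b), the left side has modulus at most $c$ with probability at most $c\sqrt{J/\lambda_1}$. Moreover $\lambda_1\to\lambda_1(s)>0$.

Whatever the coupling, the right side has $L^2$ norm at most $2\bigl(\sum_{k<n-t}f_1(k)^2\bigr)^{1/2}$. This tends to 0 by (10) and Lemma 9(b). Let $d\to\infty$ and then $c\downarrow0$. ∎

In one dimension, all of the correction can be postponed to the final step. Under (T), Lemma 9(b) shows that inside the cutoff window the least-energy correction is concentrated in the first $o(d)$ steps.
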